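# Linear Readout of Neural Manifolds with Vector-Valued Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position, velocity and pose have several coordinates, and one neural population must supply all of them at once. Slatton, Chou and Chung gave a formula that predicts, to within $O(\sqrt N)$, how many random projections of $N$ neurons are needed to read out one scalar variable. We extend their theorem to variables of any dimension $d$ and to any convex error criterion. The new formula equals theirs when $d=1$ and is accurate to $O(\sqrt{dN}+d^2)$ at every finite size. Over general convex sets of readouts, neither error term can be improved.

## I. Introduction

An animal that locates itself in a room estimates two coordinates, and its error is a distance in the plane. Such a task does not split into separate scalar tasks. The error criterion couples the coordinates, and all of them are decoded from the same neurons.

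Capacity theory measures the quality of a neural code by the number of dimensions a linear readout needs. It was developed for classifying points [1] and then manifolds [2]. Slatton, Chou and Chung [3] carried it over to regression with scalar labels. Their Theorem 1 shows that regressibility after a random projection has a sharp threshold, and locates it to within $O(\sqrt N)$. The proof uses the approximate kinematic formula [4], a two-sided counterpart of Gordon's escape theorem [5]. Much more is now known about this scalar transition, including intrinsic bounds on its width [6] and its Gaussian shape [7, 8].

These results do not cover a readout with $d\ge2$ outputs. Its weights form an $N\times d$ matrix whose columns must all lie in the *same* random subspace. Such matrices do not form a uniformly random subspace of $\mathbb R^{N\times d}$, so the kinematic formula does not apply. Multi-output risk minimization has been analyzed asymptotically by message passing [9] and by the Kac–Rice formula [10]. Matrix versions of the Gaussian min–max comparison theorems have also appeared recently [11, 12]. To our knowledge, these works do not give a finite-size threshold for exact feasibility over an arbitrary convex set.

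In this Letter we find that threshold and determine the order of its error. No generative model, smoothness or boundedness is assumed. The proof combines a duality theorem for the new formula with a comparison in convex order, and does not use [11, 12].

## II. Theoretical framework

Consider $P$ manifolds $\mathcal M^\mu\subseteq\mathbb R^N$ with convex *targets* $\mathcal Y^\mu\subseteq\mathbb R^d$. In regression, $\mathcal Y^\mu$ is a ball of radius $\varepsilon$ around a label $y^\mu$. In multiclass classification, it is the set of score vectors whose largest entry is the correct class. The admissible readouts form the convex set
$$\mathcal A=\{W\in\mathbb R^{N\times d}: W^\top x\in\mathcal Y^\mu\text{ for all }\mu\text{ and }x\in\mathcal M^\mu\}.$$
Let $\mathcal A^+$ be the closed cone that it generates, and let $G$ be a standard Gaussian $N\times d$ matrix. Our formula is
$$N_{\rm ib}(\mathcal A)=\inf_{S\in GL_d}\ \max_{\Lambda\succeq0,\ \operatorname{tr}\Lambda=1}\ \mathbb E\inf_{W\in\mathcal A^+}\big\|(G-WS)\Lambda^{1/2}\big\|_F^2. \tag{1}$$
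The matrix $S$ chooses coordinates for the outputs, and $\Lambda$ selects the hardest combination of them. For $d=1$ both drop out, leaving the estimator $\mathbb E\operatorname{dist}^2(G,\mathcal A^+)$ of [3].

### A. Mean-field theory for Gaussian models

In the mean-field model of [3], manifolds of dimension $D$ are Gaussian images of fixed manifolds in $\mathbb R^{P(D+1)}$. If $\bar{\mathcal A}$ is the admissible set of the fixed manifolds, the critical load $P/N$ is
$$\alpha_{\rm mf}=\lim_{P\to\infty}P/N_{\rm ib}(\bar{\mathcal A}).$$
Both $d$ and $D$ may grow with $P$. See Sec. SII of the Supplementary Materials (SM).

### B. Instance-based theory for finite data

For a fixed data set, let $N_{\rm crit}$ be the least dimension of a random projection after which an admissible readout exists with probability at least $1/2$. Our main result is Theorem 1 of the SM. Under the vector analogue of the condition $0\notin\mathcal A$ used in [3], it gives
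$$|N_{\rm crit}-N_{\rm ib}|\le C\big(\sqrt{dN}+d^2\big) \tag{2}$$
with an absolute constant $C$. Thus $P/N_{\rm ib}$ is the correct capacity in the proportional limit whenever $d=o(\sqrt N)$.

A simpler guess is to flatten $W$ into a vector, apply the scalar formula, and divide by $d$. This can be wrong by order $N$. If $\mathcal A$ is a product of two open cones, one for each column, the guess gives the average of the two scalar thresholds. The true threshold is their maximum, up to $O(\sqrt N)$.

## III. Examples

### A. Point-like manifolds

Take independent Gaussian points with labels $y^\mu\sim\mathcal N(0,\sigma^2I_d)$ and Euclidean tolerance $\varepsilon$. Then (SM Sec. SIII)
$$\alpha_{\rm mf}^{-1}=\min_{\tau\ge0}\frac1d\,\mathbb E\Big(\sqrt{1+\sigma^2\tau^2}\,\chi_d-\varepsilon\tau\Big)_+^2, \tag{3}$$
where $\chi_d$ is a chi variable with $d$ degrees of freedom. The case $d=1$ is the formula for uncorrelated points in [3].

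### B. Examples that attain the error

Suppose that $d$ orthonormal points must be decoded exactly, while a ball of nuisance activity orthogonal to them must produce bounded output. Then $N_{\rm crit}$ exceeds $N_{\rm ib}$ by order $\sqrt{dN}$. A second example, which ties some weights together, produces a gap of order $d^2$. Together they show that (2) has the optimal order (SM Sec. SIV).

## IV. Discussion

Equation (1) gives a single capacity measure for vector regression, joint decoding of several variables, and multiclass readout. The improvement over [3] is the passage to $d\ge2$. For $d=1$ we recover their theorem with an extra $O(\sqrt N)$ in the window, and [6–8] are more precise.

Several questions remain. We have not optimized $C$, and we do not give an efficient algorithm for the minimization over $S$. However, any trial $S$ gives an upper bound on $N_{\rm ib}$, and Lemma 1 of the SM supplies matching lower bounds. The example that forces the $d^2$ term constrains the weights directly, and we do not know whether this term is needed when all constraints come from data.

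---

# Supplementary Materials

Section SI proves the main theorem. Sections SII and SIII treat the mean-field model and point-like manifolds. Section SIV shows that the error bound is sharp.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F,\ \langle\cdot,\cdot\rangle$ | Operator norm, Frobenius norm, Frobenius inner product |
| $G$ | Standard Gaussian $N\times d$ matrix |
| $\mathcal H$ | Hilbert space of square-integrable $\mathbb R^{N\times d}$-valued functions of $G$ |
| $R(U),\ M(U)$ | The $d\times d$ matrices $\mathbb E\,U^\top U$ and $\mathbb E\,G^\top U$ |
| $L^d$ | The $N\times d$ matrices with all columns in the subspace $L$ |
| $L_n$ | Uniformly random $n$-dimensional subspace of $\mathbb R^N$ |
| $\mathcal K^\circ$ | Polar cone $\{U:\langle U,W\rangle\le0\text{ for all }W\in\mathcal K\}$ |
| $f_{\mathcal K}(Z),\ \rho(\mathcal K)$ | $\inf_{W\in\mathcal K}\Vert Z-W\Vert$ and $\mathbb Ef_{\mathcal K}(G)$ |
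| $X\le_{\rm cx}X'$ | $\mathbb E\psi(X)\le\mathbb E\psi(X')$ for all convex Lipschitz $\psi$ |

## SI. Instance-Based Capacity Theory for Vector Labels

### A. Definitions

Let $\mathcal A\subseteq\mathbb R^{N\times d}$ be any nonempty convex Borel set. This includes readouts with an adaptive bias, after the bias is projected out as in [3].

A readout $V$ of data projected by $\Pi\in\mathbb R^{n\times N}$ is admissible exactly when $\Pi^\top V\in\mathcal A$. The row space of a uniformly random projection is distributed as $L_n$.

**Definition 1** (Critical dimension). Put
$$p(n)=\mathbb P(\mathcal A\cap L_n^d\ne\varnothing),\qquad N_{\rm crit}=\min\{n:p(n)\ge1/2\}.$$

**Definition 2** (Nondegeneracy). The set $\mathcal A$ is *nondegenerate* if all its elements have rank $d$, or if it is open.

For $d=1$ the rank condition is the hypothesis $0\notin\mathcal A$ of [3]. It holds whenever no hyperplane through the origin meets every target. Openness holds for compact manifolds with open targets, such as strict tolerances.

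### B. The capacity formula and its accuracy

**Definition 3** (Capacity formula). With $\mathcal C=\mathcal A^+$, put
$$N_{\rm ib}=\inf\{\|R(Y)\|:\ Y\in\mathcal H,\ S\in GL_d,\ (G-Y)S\in\mathcal C\text{ a.s.}\}.$$

Taking $Y=G$ gives $N_{\rm ib}\le N$. To obtain (1), write $\|R(Y)\|=\max_\Lambda\operatorname{tr}\Lambda R(Y)$, exchange $\inf_Y$ and $\max_\Lambda$ by Sion's minimax theorem, minimize pointwise in $G$, and replace $S$ by $S^{-1}$.

**Theorem 1** (Critical dimension for vector labels). *There is an absolute constant $C$ such that the following holds for all $N$, $d$, nondegenerate $\mathcal A$, $\eta\in(0,1)$ and $0\le n\le N$. Put*
$$\beta(\eta)=\sqrt{\frac{8\log(2/\eta)}N}+C\Big(\sqrt{\frac dN}+\frac{d^2}N\Big).$$

*(i) If $n/N\le N_{\rm ib}/N-\beta(\eta)$, then $p(n)\le\eta$.*

*(ii) If $n/N\ge N_{\rm ib}/N+\beta(\eta)$, then $p(n)\ge1-\eta$.*

*In particular $|N_{\rm crit}-N_{\rm ib}|\le N\beta(1/3)+1$, which gives (2).*

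### C. Proof of the main theorem

We need two results, which are proved in the later subsections. For $r>0$, call $U\in\mathcal H\setminus\{0\}$ an *$r$-witness* if
$$U\in\mathcal C^\circ\text{ a.s.}\qquad\text{and}\qquad M(U)^\top M(U)\succeq r^2R(U).$$

**Lemma 1** (Duality). *If $r^2<N_{\rm ib}$, an $r$-witness exists. If an $r$-witness exists, then $r^2\le N_{\rm ib}$.*

**Proposition 1** (Escape for matrix cones). *There is an absolute constant $C_0$ with the following property. Let $\mathcal K\subseteq\mathbb R^{N\times d}$ be a closed convex cone. Suppose that $G-Y\in\mathcal K$ a.s. for some random matrix $Y$ with $R(Y)\preceq r^2I$, not necessarily a function of $G$. If $t\ge0$ and*
$$r^2+2t\sqrt N+C_0(\sqrt{dN}+d^2)\le n\le N,$$
*then $\mathcal K^\circ\cap(L_n^\perp)^d=\{0\}$ with probability at least $1-2e^{-t^2/2}$.*

*Proof of Theorem 1.* Take $C=C_0+1$ and $t=\sqrt{2\log(2/\eta)}$, and write $L=L_n$.

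(ii) Choose $S,Y$ in Definition 3 with $\|R(Y)\|\le N_{\rm ib}+1$. Apply Proposition 1 to $\mathcal K=\mathcal CS^{-1}$, whose polar is $\mathcal C^\circ S^\top$. The space $(L^\perp)^d$ is invariant under right multiplication by $GL_d$. Hence $\mathcal C^\circ\cap(L^\perp)^d=\{0\}$ with probability at least $1-\eta$. On this event $\mathcal A$ meets $L^d$, since otherwise a separating functional would be a nonzero element of that intersection.

(i) The hypothesis implies $N_{\rm ib}>1$. Put $r^2=N_{\rm ib}-1$ and take an $r$-witness $U$. Then $M(U)\ne0$. Write its reduced singular value decomposition as $M(U)=OQB^\top$, where $O,B\in\mathbb R^{d\times e}$ have orthonormal columns, $Q$ is positive diagonal, and $1\le e\le d$.

If $B^\top v=0$, the witness inequality gives $Uv=0$ a.s. Hence $U=UBB^\top$. Define
$$\mathcal D=\{X\in\mathbb R^{N\times e}:XQB^\top\in\mathcal C^\circ\},\qquad G'=GO,\qquad X=r^2UBQ^{-1}.$$
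Then $G'$ is standard Gaussian and $X\in\mathcal D$ a.s. Moreover $\mathbb E\,G'^\top X=r^2I$ and $\mathbb E\,X^\top X\preceq r^2I$. Therefore
$$\mathbb E\,(G'-X)^\top(G'-X)\preceq(N-r^2)I.$$
Apply Proposition 1 to $\mathcal D$ and the uniformly random subspace $L^\perp$, of dimension $N-n$. With probability at least $1-\eta$ we get $\mathcal D^\circ\cap L^e=\{0\}$.

On this event, let $W\in\mathcal A\cap L^d$. For every $X'\in\mathcal D$ we have $\langle WBQ,X'\rangle=\langle W,X'QB^\top\rangle\le0$. So $WBQ\in\mathcal D^\circ\cap L^e$, and hence $WB=0$.

This is impossible if $W$ has rank $d$. If $\mathcal A$ is open and $n\ge1$, then $\mathcal A\cap L^d$ is an open subset of $L^d$ lying in a proper subspace, so it is empty. If $\mathcal A$ is open and $n=0$, the intersection is empty because $0\in\mathcal A$ would force $N_{\rm ib}=0$. ∎

### D. Proof of Lemma 1

The log-determinant penalty below is modeled on radial isotropic position and operator scaling [13].

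**Step 1: A linear problem.** Let $V\in\mathcal H$, and let $H=R(V)^{1/2}$ have orthonormal eigenvectors $e_i$ with eigenvalues $h_i$. By Cauchy–Schwarz,
$$\mathbb E\langle Y,V\rangle=\sum_i\mathbb E\langle Ye_i,Ve_i\rangle\le\|R(Y)\|^{1/2}\operatorname{tr}H. \tag{S1}$$
The set $\mathcal B=\{Y\in\mathcal H:R(Y)\preceq r^2I\}$ is convex and weakly compact. On it, the value $r\operatorname{tr}H$ is attained at $Y=rVH^\dagger$, where $H^\dagger$ is the pseudoinverse. For any maximizer $Y$, the equality cases give $Ve_i=(h_i/r)Ye_i$ for all $i$, and $R(Y)e_i=r^2e_i$ whenever $h_i>0$. Thus every maximizer satisfies
$$\mathbb E\,Y^\top V=rH. \tag{S2}$$

**Step 2: A witness gives a lower bound.** Let $U$ be an $r$-witness, with $M=M(U)$, and suppose $(G-Y)S\in\mathcal C$ a.s. For orthogonal $O$, the function $U'(G)=U(GO)$ has $M(U')=OM$ and $R(U')=R(U)$. Put $H=(SR(U)S^\top)^{1/2}\ne0$. Since $\langle(G-Y)S,U'\rangle\le0$, inequality (S1) gives
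$$\operatorname{tr}(OMS^\top)\le\|R(Y)\|^{1/2}\operatorname{tr}H.$$
The maximum of the left side over $O$ is $\operatorname{tr}(SM^\top MS^\top)^{1/2}\ge r\operatorname{tr}H$. Hence $\|R(Y)\|\ge r^2$.

**Step 3: Constructing a witness.** Let $r^2<N_{\rm ib}$. For $\gamma>0$, minimize
$$\frac1{2\gamma}\mathbb E\operatorname{dist}_F^2\big((G-Y)S,\mathcal C\big)+\frac12\|S\|_F^2-\log|\det S|$$
over $(S,Y)\in GL_d\times\mathcal B$. The sum of the last two terms has compact sublevel sets in $GL_d$. The first term is lower semicontinuous when $S$ converges and $Y$ converges weakly. So a minimizer exists.

At a minimizer, let $U$ be $\gamma^{-1}$ times the Euclidean projection of $(G-Y)S$ onto $\mathcal C^\circ$. By Moreau's decomposition, this is the gradient of $\operatorname{dist}_F^2(\cdot,\mathcal C)/(2\gamma)$ at $(G-Y)S$. Stationarity in $S$ reads
$$\mathbb E\,(G-Y)^\top U+S=S^{-\top}. \tag{S3}$$
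Pairing (S3) with $S$ gives $\gamma\|U\|_{\mathcal H}^2+\|S\|_F^2=d$. In particular $S$ is bounded uniformly in $\gamma$.

Optimality in $Y$ says that $Y$ maximizes $\mathbb E\langle\cdot,US^\top\rangle$ over $\mathcal B$. By (S2) and (S3),
$$M(U)+S=(I+rH)S^{-\top},\qquad H=(SR(U)S^\top)^{1/2}.$$
Since $(I+rH)^2\succeq I+r^2H^2$, we obtain
$$(M(U)+S)^\top(M(U)+S)\succeq S^{-1}S^{-\top}+r^2R(U). \tag{S4}$$

Suppose that $\|U\|_{\mathcal H}$ stays bounded along a sequence $\gamma\to0$. Then $S^{-1}$ stays bounded by (S4). Along a subsequence, $S$ converges in $GL_d$ and $Y$ converges weakly in $\mathcal B$. The mean squared distance of $(G-Y)S$ from $\mathcal C$ is $\gamma^2\|U\|_{\mathcal H}^2\to0$. The limit is therefore feasible in Definition 3, contradicting $r^2<N_{\rm ib}$.

Hence $\|U\|_{\mathcal H}\to\infty$. Along a subsequence, $\tilde U=U/\|U\|_{\mathcal H}$ converges weakly to some $U_0$, and $R(\tilde U)$ converges to some $R_0$ of trace one. By convexity, $U_0\in\mathcal C^\circ$ a.s. and $R(U_0)\preceq R_0$. The map $M$ is weakly continuous, so dividing (S4) by $\|U\|_{\mathcal H}^2$ gives $M(U_0)^\top M(U_0)\succeq r^2R_0$. In particular $U_0\ne0$, and $U_0$ is an $r$-witness. ∎

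### E. From second moments to the operator norm

Realize $G=B_1$ for a standard matrix Brownian motion $B$, and let $\mathbb E_s$ denote conditioning on its past up to time $s$. We use the Clark–Ocone formula
$$\mathbb E_sF(G)=\mathbb EF(G)+\int_0^s\langle\mathbb E_u\nabla F(G),dB_u\rangle,$$
valid for locally Lipschitz $F$ whose gradient grows at most linearly.

**Lemma 2.** *If $\mathcal K$, $Y$ and $r$ are as in Proposition 1, then $\rho(\mathcal K)\le\sqrt{r^2+31d^2}+36\sqrt d$.*

*Proof.* The case $d=1$ is immediate, so assume $d\ge2$. Put $f=f_{\mathcal K}(G)\le\|G\|$. The convex set $\Omega=\{\Lambda\succ0:\operatorname{tr}\Lambda=1\}$ has dimension $q\le d^2$. For $\Lambda\in\Omega$ define
$$|X|_\Lambda=\|X\Lambda^{1/2}\|_F,\qquad F(\Lambda)=\min_{W\in\mathcal K}|G-W|_\Lambda^2,$$
and let $Y_\Lambda$ be the optimal residual $G-W$.

The function $F$ is concave in $\Lambda$, and its gradient in $G$ is $2Y_\Lambda\Lambda$. The minimax theorem on $\bar\Omega$, together with concavity, gives $\sup_\Omega F=f^2$. The hypothesis gives $a:=\sup_\Omega\mathbb EF\le r^2$. We will bound $\omega:=\mathbb Ef^2-a$.

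**Step 1: Removing a term linear in $\Lambda$.** Choose a measurable $Y_*$ with $G-Y_*\in\mathcal K$ and $\|Y_*\|=f$. Since $\Lambda^2\preceq\Lambda$, the Pythagorean inequality for projection onto a convex set gives
$$\|(Y_\Lambda-Y_*)\Lambda\|_F^2\le|Y_\Lambda-Y_*|_\Lambda^2\le|Y_*|_\Lambda^2-|Y_\Lambda|_\Lambda^2\le f^2-F(\Lambda).$$
Set
$$\Xi_s=\int_0^s(\mathbb E_uY_*)^\top dB_u,\qquad H_s(\Lambda)=\mathbb E_sF(\Lambda)-2\operatorname{tr}(\Lambda\Xi_s).$$
Then $H_s$ is concave in $\Lambda$. It is a martingale in $s$ with integrand $h_s=2\mathbb E_s[Y_\Lambda-Y_*]\Lambda$, and
$$\|h_s\|_F^2\le4\mathbb E_s[f^2-F]\le4\big(\mathbb E_sf^2+2\|\Xi_s\|-H_s\big). \tag{S5}$$

Put $x=\mathbb E\|\Xi_1\|$, so that $\mathbb E\|\Xi_s\|\le x$. For unit vectors $u,v$, the martingale $u^\top\Xi_sv$ has quadratic variation at most $T=\int_0^1\mathbb E_sf^2\,ds$. Thus $\mathbb E\exp(\lambda u^\top\Xi_1v-\lambda^2T/2)\le1$ for $\lambda>0$.

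Take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|\Xi_1\|\le2\max u^\top\Xi_1v$, with $u,v$ ranging over the net. Summing the exponential bounds and applying Jensen's inequality gives
$$x\le2\inf_{\lambda>0}\Big(\frac{2d\log9}\lambda+\frac\lambda2\mathbb Ef^2\Big)\le6\sqrt{d\,\mathbb Ef^2}. \tag{S6}$$

**Step 2: A soft maximum over $\Lambda$.** For $\theta>0$, let $\phi_s(\theta)=\log\int_\Omega e^{\theta H_s}d\Lambda$. Let $\pi_s$ denote averaging against the density proportional to $e^{\theta H_s}$. Contract $\Omega$ by a factor $u\in(0,1)$ toward any of its points. Concavity then gives
$$\phi_s(\theta)-\phi_s(u\theta)\ge\theta(1-u)\sup_\Omega H_s+q\log u. \tag{S7}$$
Letting $u\uparrow1$ yields $\pi_s[H_s]\ge\sup H_s-q/\theta$, a standard property of log-concave measures (cf. [14]). Also $\mathbb E\sup H_s\ge a$.

By Itô's formula, the drift of $\phi_s(\theta)$ is
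$$\frac{\theta^2}2\Big(\pi_s\big[\|h_s\|_F^2\big]-\|\pi_s[h_s]\|_F^2\Big).$$
Its stochastic integral has mean zero, because $\|h_s\|_F^2\le4\mathbb E_s\|G\|^2$. So (S5) implies
$$\mathbb E\phi_1(\theta)\le\phi_0(\theta)+2\theta^2(\omega+2x)+2\theta q.$$
On the other hand, Jensen's inequality and $H_0\le a$ give
$$\mathbb E\phi_1(\theta/2)\ge\phi_0(\theta/2)\ge\phi_0(\theta)-\theta a/2.$$
Insert both bounds into (S7) with $s=1$ and $u=1/2$, and use $\sup H_1\ge f^2-2\|\Xi_1\|$. The result is
$$\omega-2x\le4\theta(\omega+2x)+4q+\frac{2q\log2}\theta.$$
At $\theta=1/8$ this gives $\omega\le6x+31q$. By (S6),
$$\mathbb Ef^2\le r^2+31d^2+36\sqrt{d\,\mathbb Ef^2}.$$
Solving for $\sqrt{\mathbb Ef^2}$ proves the lemma. ∎

### F. Proof of Proposition 1

We build $L_n$ from blocks of Gaussian columns, in the spirit of the cavity method. We may take $C_0\ge1$, so that $N\ge d$. Two standard facts about convex order will be used.

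- If $\|K\|\le1$, then $GK\le_{\rm cx}G$. Indeed, adding an independent centered Gaussian to $GK$ gives the law of $G$.
- If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $F-\mathbb EF\le_{\rm cx}z$, where $z\sim\mathcal N(0,1)$. Indeed, the Clark–Ocone integrand $h$ has norm at most one. Adding $\int_0^1\sqrt{1-|h|^2}\,dB'$ for an independent Brownian motion $B'$ gives a standard normal, by Lévy's theorem. The added term has mean zero given $B$.

The next lemma shows that one block can imitate Gaussian noise plus a prescribed drift.

**Lemma 3.** *Let $A$ be a standard Gaussian $N\times k$ matrix with $k>d$, and put $\kappa=\sqrt{k-d}$. For each fixed $Y\in\mathbb R^{N\times d}$ with $\|Y\|\le1$, there is $V=V(A)\in\mathbb R^{k\times d}$ such that $AV-\kappa Y\le_{\rm cx}G$.*

*Proof.* Write $Y=EK_0$, where $E\in\mathbb R^{N\times d}$ has orthonormal columns and $\|K_0\|\le1$. Let $A^\top E=OT$ be the QR decomposition. By Bartlett's decomposition [15], $T$ has independent entries: $T_{ii}\sim\chi_{k-i+1}$, standard normals above the diagonal, and zeros below.

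Each entry of $T-\mathbb ET$ is dominated by $z$ in convex order. Since $\operatorname{Var}\chi_j\le1$, the diagonal matrix $\Delta=\mathbb ET$ satisfies $\Delta\succeq\kappa I$. Now
$$AO=ET^\top+(I-EE^\top)AO.$$
Given $A^\top E$, the second term has the law of $(I-EE^\top)G$. Replacing the entries of $T^\top-\Delta$ one at a time by standard normals shows that $AO-E\Delta\le_{\rm cx}G$.

Take $V=OK$ with $K=\kappa\Delta^{-1}K_0$. Then $\|K\|\le1$ and
$$AV-\kappa Y=(AO-E\Delta)K\le_{\rm cx}GK\le_{\rm cx}G.\qquad∎$$

For a convex cone $\mathcal K$, not necessarily closed, define
$$J_j(\mathcal K)=\mathbb E\big(\sqrt d\,(j+7)f_{\mathcal K}(G)-dj^2\big)_+.$$

**Lemma 4.** *Let $j\ge4$, let $A$ have $2d(j+1)$ independent standard Gaussian columns, and put $\mathcal K'=\mathcal K+(\operatorname{im}A)^d$. Then $\mathbb E_AJ_j(\mathcal K')\le J_{j+1}(\mathcal K)$.*

*Proof.* Put $b=d(j+1)^2$ and $\lambda=j^2/(j+1)^2$. In Lemma 3 we then have $\kappa^2=d(2j+1)=(1-\lambda)b$. The function
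$$\psi(Z)=(f_{\mathcal K}(Z)-b)_+=\min_{\|Y\|\le1}f_{\mathcal K}(Z+bY)$$
is convex and Lipschitz. Fix $Z$ and a minimizing $Y$. Take $V$ from Lemma 3 and set $\zeta=\kappa(AV-\kappa Y)$. For every $Y'$ with $\|Y'\|\le1$,
$$Z+\kappa AV+\lambda bY'=(1-\lambda)(Z+bY)+\lambda\big(Z+\zeta/\lambda+bY'\big).$$
The value of $f_{\mathcal K}$ at the left side is at least $(f_{\mathcal K'}(Z)-\lambda b)_+$. Use convexity on the right side and minimize over $Y'$. This gives
$$(f_{\mathcal K'}(Z)-dj^2)_+\le(1-\lambda)\psi(Z)+\lambda\psi(Z+\zeta/\lambda).$$
By Lemma 3 and Jensen's inequality, the mean of the right side over $A$ is at most $\mathbb E\psi(Z+\kappa G/\lambda)$.

Now average over an independent Gaussian $Z$ with entry variance $d(j+7)^2$. For $j\ge4$,
$$\kappa^2/\lambda^2=d\big(2j+9+16j^{-1}+14j^{-2}+6j^{-3}+j^{-4}\big)\le d(2j+15).$$
The total entry variance is thus at most $d(j+8)^2$, so the average is at most $J_{j+1}(\mathcal K)$. ∎

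Lemma 4 makes distances small, but we need an exact statement about intersections. A cruder estimate completes the job. It uses the small-ball method [16] and a Gaussian contraction argument as in [17].

**Lemma 5.** *Let $\mathcal K$ be a convex cone, and let $A$ have $k\ge\max\{d,\,4000\,d\rho(\mathcal K)^2\}$ independent standard Gaussian columns $a_i$. With probability at least $1-e^{-k/2}$, no nonzero $U\in\mathcal K^\circ$ satisfies $A^\top U=0$.*

*Proof.* Assume $\mathcal K^\circ\ne\{0\}$, and let $U$ range over the elements of $\mathcal K^\circ$ with $\|U\|_F=1$. For $W\in\mathcal K$ we have $\langle G,U\rangle\le\langle G-W,U\rangle\le\sqrt d\,\|G-W\|$. Hence $\mathbb E\sup_U\langle G,U\rangle\le\sqrt d\,\rho(\mathcal K)$.

The function $\varphi(v)=1-e^{-4|v|^2}$ is 2-Lipschitz, and
$$\mathbb E\varphi(U^\top a_i)=1-\det(I+8U^\top U)^{-1/2}\ge2/3.$$
Put $X=\inf_U\sum_i\varphi(U^\top a_i)$. Let $z_i$ and $\Theta\in\mathbb R^{k\times d}$ be independent standard Gaussians. Symmetrization, followed by the Sudakov–Fernique inequality conditionally on $A$, gives
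$$\frac{2k}3-\mathbb EX\le\sqrt{2\pi}\,\mathbb E\sup_U\sum_iz_i\varphi(U^\top a_i)\le2\sqrt{2\pi}\,\mathbb E\sup_U\langle A\Theta,U\rangle.$$
Given $\Theta$, we have $A\Theta\le_{\rm cx}\|\Theta\|G$. Also $\mathbb E\|\Theta\|\le\sqrt k+\sqrt d\le2\sqrt k$. So the right side is at most $4\sqrt{2\pi kd}\,\rho(\mathcal K)\le k/6$, and $\mathbb EX\ge k/2$.

Changing one column changes $X$ by at most one. McDiarmid's inequality gives $\mathbb P(X=0)\le e^{-k/2}$. ∎

*Proof of Proposition 1.* Write $\rho=\rho(\mathcal K)$ and set
$$m=\big\lceil(\rho+t)/\sqrt d\,\big\rceil+8,\qquad l=\big\lceil\sqrt{m/d}\,\big\rceil+3.$$
Then $4\le l\le m$, and $\sqrt d\,m^2/(m+7)\ge\sqrt d\,(m-7)\ge\rho+t+\sqrt d$. Since $f_{\mathcal K}(G)-\rho\le_{\rm cx}z$ and $e^{-d/2}\le1/d$,
$$J_m(\mathcal K)\le\sqrt d\,(m+7)\,\mathbb E(z-t-\sqrt d)_+\le\frac{m+7}{\sqrt d}\,e^{-t^2/2}.$$

Apply Lemma 4 with independent blocks for $j=m-1,\dots,l$. This uses at most $dm(m+1)$ columns. Let $L'$ be their span and put $\mathcal K'=\mathcal K+L'^d$. By Markov's inequality, $J_l(\mathcal K')\le(m+7)/\sqrt d$ with probability at least $1-e^{-t^2/2}$. On that event the definition of $J_l$ gives
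$$\rho(\mathcal K')\le\sqrt d\,l+\frac{m+7}{dl}\le3\sqrt m+4\sqrt d.$$

Now apply Lemma 5 to $\mathcal K'$, with $\lceil4000d(3\sqrt m+4\sqrt d)^2+t^2\rceil$ further columns. Since $\mathcal K'^\circ=\mathcal K^\circ\cap(L'^\perp)^d$, the conclusion of the proposition holds for the span of all the columns used.

It remains to check that their number $n_0$ is at most $n$. For an absolute constant $C_1$,
$$n_0\le dm^2+C_1(dm+d^2)+t^2.$$
By Lemma 2, $\sqrt d\,m\le\sqrt{r^2+31d^2}+t+45\sqrt d$. Hence, for an absolute constant $C_2\ge1$,
$$n_0\le(v+u)^2+u^2,\qquad v=\sqrt{r^2+C_2d^2},\quad u=t+C_2\sqrt d.$$
With $C_0=2C_2$, the hypothesis gives $v^2+2u\sqrt N\le n\le N$. This forces $\sqrt N\ge u+v$. Therefore $n\ge v^2+2u(u+v)\ge n_0$. ∎

## SII. Mean-Field Capacity Theory for Vector Labels

As shown in [3, SM Sec. SII], the correlated Gaussian model can be written as $\mathcal M^\mu=\Gamma\bar{\mathcal M}^\mu$. Here the manifolds $\bar{\mathcal M}^\mu\subseteq\mathbb R^{P(D+1)}$ are deterministic, and $\Gamma\in\mathbb R^{N\times P(D+1)}$ has i.i.d. centered Gaussian entries. Fix convex targets, and let $\bar{\mathcal A}$ be the admissible set of the $\bar{\mathcal M}^\mu$.

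**Theorem 2** (Mean-field formula). *Suppose that $\bar{\mathcal A}$ is nonempty and nondegenerate, $d(D+1)+d^2=o(P)$, and $P/N_{\rm ib}(\bar{\mathcal A})\to\alpha_{\rm mf}\in(0,\infty)$. Let $P/N\to\alpha$. The probability that an admissible readout exists tends to $1$ if $\alpha<\alpha_{\rm mf}$, and to $0$ if $\alpha>\alpha_{\rm mf}$.*

*Proof.* A readout $W$ is admissible exactly when $\Gamma^\top W\in\bar{\mathcal A}$. If $N\ge P(D+1)$, one exists almost surely. Otherwise the row space of $\Gamma$ is a uniformly random $N$-dimensional subspace. Apply Theorem 1 in ambient dimension $P(D+1)$. For each fixed $\eta$, its window has width $o(P)$. ∎

## SIII. Capacity of Point-Like Manifolds with Vector Labels

**Theorem 3** (Formula for points). *Fix $d$ and $\sigma,\varepsilon>0$. Let the points be independent standard Gaussians, with independent labels $y^\mu\sim\mathcal N(0,\sigma^2I_d)$ and Euclidean tolerance $\varepsilon$. For almost every label sequence, Theorem 2 applies with $\alpha_{\rm mf}$ given by (3).*

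*Proof.* Here $\bar{\mathcal A}$ consists of the $P\times d$ matrices whose $\mu$-th row is within $\varepsilon$ of $y^\mu$. For large $P$, some label lies near a fixed large multiple of each coordinate vector. So all these matrices have rank $d$.

Let $g\sim\mathcal N(0,I_d)$ be independent of $y\sim\mathcal N(0,\sigma^2I_d)$, and put
$$u=(|g-\tau y|-\tau\varepsilon)_+\frac{g-\tau y}{|g-\tau y|},\qquad F(\tau)=\frac1d\mathbb E|u|^2.$$
This $F$ is the function minimized in (3). It is positive, convex and continuously differentiable, and it tends to infinity. Direct calculation and rotation invariance give
$$\mathbb E[u\cdot y+\varepsilon|u|]=-\tfrac d2F',\qquad\mathbb E\,uu^\top=FI,\qquad\mathbb E\,gu^\top=\big(F-\tfrac\tau2F'\big)I.$$

Form the rows $u^\mu$ of $Y$ in this way from the rows of $G$ and the labels. Then $G-Y\in\tau\bar{\mathcal A}$, and $R(Y)/P\to F(\tau)I$ by the law of large numbers. Hence $\limsup N_{\rm ib}/P\le\min F$.

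Let $\tau_*$ be the largest minimizer of $F$, and take $\tau>\tau_*$, so that $F'(\tau)>0$. Then
$$\sup_{W\in\bar{\mathcal A}}\langle Y,W\rangle=\sum_\mu\big(u^\mu\cdot y^\mu+\varepsilon|u^\mu|\big)$$
is negative with probability tending to one. Let $U=Y$ on this event and $U=0$ otherwise. Then $U$ lies in the polar cone, and fourth moments give $\|U-Y\|_{\mathcal H}^2=o(P)$. Thus $R(U)/P\to FI$ and $M(U)/P\to(F-\tau F'/2)I$. Lemma 1 yields
$$\liminf N_{\rm ib}/P\ge(F-\tau F'/2)^2/F.$$
Let $\tau\downarrow\tau_*$ along a sequence. Then $\tau F'\to0$, and the right side tends to $\min F$. ∎

## SIV. Sharpness of the Error Bound

**Theorem 4.** *(a) For each fixed $d\ge2$ and all large $N$, there is a data set with nondegenerate $\mathcal A$ and $N_{\rm crit}-N_{\rm ib}\ge\sqrt N/4$.*

*(b) There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$ and $N\ge2d^2$, some nondegenerate convex $\mathcal A$ has $N_{\rm crit}-N_{\rm ib}\ge c(\sqrt{dN}+d^2)$.*

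*Proof.* **Step 1: The term $\sqrt{dN}$.** Require the first $d$ coordinate vectors of $\mathbb R^N$ to be mapped to those of $\mathbb R^d$. Require the unit ball in the remaining coordinates to be mapped into the unit ball. Then
$$\mathcal A=\left\{\begin{pmatrix}I_d\\W'\end{pmatrix}:\|W'\|\le1\right\},$$
and every element has rank $d$.

Write the lower block of $G$ in QR form as $OT$. As in Lemma 3, $\mathbb ET$ is diagonal and $\mathbb ET\succeq\sqrt{N-2d}\,I$. Take $Y=G-\tau\binom IO$ with $\tau=\sqrt{N-2d}/2$. Then $R(Y)=(N+2\tau^2)I-2\tau\,\mathbb ET$, so
$$N_{\rm ib}\le N/2+d.$$

Put $E=\binom I0$, and let $P_L$ be the orthogonal projection onto $L$. If $W\in\mathcal A\cap L^d$, then every unit vector $v$ satisfies
$$1=\langle Ev,Wv\rangle\le\sqrt2\,|P_LEv|.$$
By rotation invariance we may fix $L$ and let the range of $E$ be that of a Gaussian matrix. This gives
$$p(n)\le\mathbb P(H_1^\top H_1\succeq H_2^\top H_2),$$
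where $H_1,H_2$ are independent standard Gaussian matrices with $d$ columns, and with $n$ and $m=N-n$ rows.

For (a), take $n=\lfloor N/2+\sqrt N/3\rfloor$ and compare only the first two diagonal entries. By the central limit theorem, $\limsup p(n)\le\mathbb P(z\le\sqrt2/3)^2<1/2$. This proves (a).

For (b), take $n=\lfloor N/2+\sqrt{dN}/8\rfloor$. Let $u\perp e_1$ be the normalized off-diagonal part of the first column of $H_2^\top H_2$, and put $v=(e_1+u)/\sqrt2$. In distribution, with independent chi variables,
$$|H_2v|^2=\tfrac12\big[(\chi_m+\chi_{d-1})^2+\chi_{m-1}^2\big].$$
This is at least $m+\sqrt{md}-O_{\mathbb P}(\sqrt N)$. Since $v$ is independent of $H_1$, we also have $|H_1v|^2=n+O_{\mathbb P}(\sqrt N)$. Both error terms are uniform in $N$ and $d$.

Now $n-m\le\sqrt{dN}/4$, whereas $\sqrt{md}\ge\sqrt{dN/3}$. So $p(n)<1/2$ for large $d$, and
$$N_{\rm crit}-N_{\rm ib}\ge\sqrt{dN}/8-d\ge\sqrt{dN}/16.$$

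**Step 2: The term $d^2$.** Put $k=d-1$ and $s=\lfloor k/1000\rfloor$. Choose disjoint sets of rows $\{0\},I,J,K$ of sizes $1,s,sk,k^2$. Write $W=(w,W')$, where $w$ is the first column, and let $[w_J]$ be $w_J$ reshaped as an $s\times k$ matrix. Let $\mathcal A$ be the open convex set defined by
$$w_0>s-1,\qquad\big\|W'_I-\sqrt s\,[w_J]\big\|_F<1,\qquad\|W'_K\|<3k.$$

Given $G=(g,G')$, obtain $W\in\mathcal A$ by three changes. Replace $g_0$ by $s$, replace $G'_I$ by $\sqrt s\,[g_J]$, and replace $G'_K$ by zero if $\|G'_K\|\ge3k$. The last event has probability $e^{-\Omega(k^2)}$. Up to $o(1)$ in operator norm, $R(G-W)$ is therefore diagonal with entries $s^2+1$ and $s^2+s$. So $N_{\rm ib}\le2s^2$ for large $d$.

Let $A$ be a standard Gaussian $N\times3s^2$ matrix. Standard bounds on Gaussian norms and singular values show that, with probability tending to one as $d\to\infty$,
$$|A_0|\le1.8s,\qquad\|A_I\|_F\le2s^{3/2},\qquad\sigma_{\min}(A_J)\ge29s,\qquad\sigma_{\min}(A_K)\ge k/2.$$
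On this event, suppose that $(w,W')=(Av,AV)\in\mathcal A$. The first constraint gives $|v|\ge1/2$, and the third gives $\|V\|\le6$. Hence $\sqrt s\,|w_J|\ge14s^{3/2}$, while $\|W'_I\|_F\le12s^{3/2}$. This contradicts the second constraint.

Thus $N_{\rm crit}>3s^2$, and $N_{\rm crit}-N_{\rm ib}\ge s^2$. Choosing whichever of the two examples has the larger gap proves (b). ∎
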